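# Design-based causal inference for ROC curves under a comparison budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** The causal receiver operating characteristic (ROC) curve can be estimated from pooled outcome ranks, but ranking $n$ units by pairwise judgments takes about $n\log_2 n$ comparisons. We determine how much precision is lost when only $bn$ adaptively chosen comparisons are allowed. We assume complete randomization, untied outcomes with locally smooth distributions, and a fixed interior range of quantile levels that contains a fraction $\kappa$ of the units. With error-free comparisons, the smallest attainable increase in asymptotic risk over the fully ranked estimator has exact order $2^{-b/\kappa}$ for the curve and $4^{-b/\kappa}$ for the area under it over this range. A randomized bisection procedure attains both orders and gives conservative simultaneous confidence bands. Full efficiency is possible if and only if $b\to\infty$. The lower bounds cover all adaptive procedures. They rest on a finite-sample inequality: $B$ comparisons among $n$ independent variables with bounded densities reveal on average at most $B+O(n)$ binary digits. When comparisons err independently with a known probability, we find the exact exponential rate of the loss for the curve as $b\to\infty$.

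## 1 Introduction

Some experimental outcomes are obtained by judging units against one another. Essays, for example, can be assessed by showing an examiner two at a time and asking which is better (Pollitt 2012). Li and Yu (2026) showed that pooled ranks suffice for design-based inference on the ROC curve, which records the share of treated outcomes above each upper quantile of the control outcomes. Their methods take the ranking as given. Producing it requires about $n\log_2 n$ judgments, most of which separate nearly equal units. One point of the empirical curve can be found with $O(n)$ comparisons by selection (Blum et al. 1973), but a confidence band concerns a continuum of points. This raises two questions: (i) Is valid simultaneous inference possible with a bounded number of comparisons per unit? (ii) What is the least precision that must be given up?

We answer both for untied, locally smooth populations and an interior range of quantile levels containing a fraction $\kappa$ of the units. First, we construct an estimator that locates each unit by bisection and stops at a random depth. With error-free comparisons it uses a bounded average number of comparisons per unit, satisfies a functional central limit theorem, and yields conservative bands.

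Second, we show that this estimator is optimal up to a constant factor in its excess risk. With $bn$ error-free comparisons, the best possible excess asymptotic risk has order $2^{-b/\kappa}$ for the curve and $4^{-b/\kappa}$ for its partial area. The lower bound must cover procedures that compare arbitrary pairs, leaving a complicated partial order behind. We show that any such procedure can be simulated by reading leading binary digits of the outcomes, at a cost of one digit per comparison plus a constant per unit.

Third, we allow each comparison to be wrong independently with a known probability $\varepsilon$. As $b\to\infty$, the excess risk for the curve is $2^{-\{1+o(1)\}b/\beta}$, where $\beta=\kappa/C_\varepsilon+(1-\kappa)/D_\varepsilon$. Here $C_\varepsilon$ is the capacity of one comparison and $D_\varepsilon$ is the divergence between its two possible answer distributions.

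Our work relates to several literatures. Incomplete $U$-statistics estimate the Mann–Whitney parameter from $bn$ random pairs, with excess variance of order $1/b$ (Blom 1976). A threshold between linear and superlinear budgets also appears, for a different target, in preference optimization (arXiv:2612.48333). Meister and Nietert (2021) and Okoroafor et al. (2023) estimate a distribution function from one threshold query per observation, with guarantees of cube-root order. Sharp comparison counts are known for exact tasks such as multiple selection, partial order production and noisy sorting (Kaligosi et al. 2005; Cardinal et al. 2010; Gu and Xu 2023); see also Hu et al. (2022). To our knowledge, the optimal trade-off between comparisons and statistical efficiency for the ROC curve has not been determined, even under independent sampling.

Several ingredients come from earlier work. Pilot pivots follow Floyd and Rivest (1975). Random truncation of a telescoping sum is due to McLeish (2011) and Rhee and Glynn (2015), and Giles et al. (2015) give multilevel estimators of distribution functions. Our digit inequality uses the chain polytope of Stanley (1986) and the convex-corner argument of Csiszár et al. (1990) and Kahn and Kim (1995). Fill and Janson (2004) count digit comparisons for a particular sorting algorithm.

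**Notation.** Write $\mathbb I(\cdot)$ for an indicator and $G^{-1}(\alpha)=\inf\{y:G(y)\le\alpha\}$. The operator $\Pi_l$ interpolates a function on $[0,1]$ linearly between the multiples of $2^{-l}$. Positive constants $c$ may change from line to line and never depend on $n$ or the budget. Proofs are in the Supplementary Material.

## 2 Framework

### 2.1 ROC curve

Each of $n$ units has fixed potential outcomes $Y_i(0)$ and $Y_i(1)$, and outcomes of different units are never tied. A simple random sample of $n_1$ units is treated ($Z_i=1$) and the other $n_0$ are controls. We assume $p_n=n_1/n\to p\in(0,1)$ and write $Y_i=Y_i(Z_i)$. Let

$$G_{z,n}(y)=\frac1n\sum_{i=1}^n\mathbb I\{Y_i(z)>y\},\qquad \widehat G_{z,n}(y)=\frac1{n_z}\sum_{i:Z_i=z}\mathbb I(Y_i>y).$$

With $q_n=G_{0,n}^{-1}$, the ROC curve is $R_n=G_{1,n}\circ q_n$. The fully ranked estimator is $\widehat R_n=\widehat G_{1,n}\circ\widehat G_{0,n}^{-1}$. These agree with the definitions of Li and Yu (2026) to within $1/n$. Fix a range $\mathcal A=[\alpha_-,\alpha_+]$ with $0<\alpha_-<\alpha_+<1$.

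**Assumption 1.** The empirical distribution of $\{Y_i(0),Y_i(1)\}$ converges weakly to a law $F$ with continuous marginal survival functions $G_0$ and $G_1$. There is a compact interval $\mathcal I$ whose interior contains $q(\alpha)=G_0^{-1}(\alpha)$ for all $\alpha\in\mathcal A$. On a neighborhood of $\mathcal I$, each $G_z$ has a continuous derivative $-f_z<0$.

**Assumption 2.** For $z=0,1$ and every $M>0$,

$$\sup_{y\in\mathcal I}\sup_{|t|\le M}\Bigl|\sqrt n\{G_{z,n}(y+t/\sqrt n)-G_{z,n}(y)\}+tf_z(y)\Bigr|\to0.$$

These are versions of the conditions that Li and Yu (2026) use for simultaneous inference, imposed on a slightly larger interval. They hold in probability for populations sampled independently from such a law $F$.

Let $R=G_1\circ q$ and $r=R'$. As in their Theorem 4, $\sqrt n(\widehat R_n-R_n)$ converges to a centered Gaussian process $\mathbb G_R$. Its covariance is $\operatorname{Cov}_F\{\zeta(\alpha),\zeta(\alpha')\}/\{p(1-p)\}$, where

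$$\zeta(\alpha)=(1-p)\,\mathbb I\{Y(1)>q(\alpha)\}+p\,r(\alpha)\,\mathbb I\{Y(0)>q(\alpha)\}.$$

The limiting fraction of units with observed outcomes in $q(\mathcal A)$ is

$$\kappa=p\{R(\alpha_+)-R(\alpha_-)\}+(1-p)(\alpha_+-\alpha_-)\in(0,1).$$

### 2.2 Comparison procedures

A *procedure with budget $b$* sees the assignment and an independent random seed, but no outcomes or covariates. It asks at most $bn$ questions of the form "is $Y_i>Y_j$?", each chosen in light of the previous answers. It then returns a bounded measurable function $\widetilde R_n$ on $\mathcal A$. Each answer is wrong with probability $\varepsilon\in[0,1/2)$, independently across questions, including repeated ones. We take $\varepsilon=0$ until Section 5, except in Proposition 1.

We consider two losses,

$$\|g\|_{\rm curve}^2=\int_{\mathcal A}g^2,\qquad \|g\|_{\rm area}^2=\Bigl(\int_{\mathcal A}g\Bigr)^2.$$

For either loss and a given $F$, define the *price of the budget* by

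$$\Delta(b)=\inf\ \sup\ \lim_{M\to\infty}\limsup_{n\to\infty}\ \mathbb E\min\{n\|\widetilde R_n-R_n\|^2,M\}-\mathbb E\|\mathbb G_R\|^2 .$$

The infimum is over procedures with budget $b$, which may depend on $F$. The supremum is over population sequences satisfying Assumptions 1–2 with limit $F$. The expectation is over the assignment, the seed and the errors in the answers. The subtracted term is the asymptotic risk of $\widehat R_n$.

## 3 Simultaneous inference

### 3.1 Estimation

A small sorted sample supplies pivots, among which every unit is located by bisection. Each further step costs one comparison but matters only for an interval half as long. We therefore take the later steps for ever fewer units and reweight.

Let $m=\lceil\frac23\log_2n\rceil$ and $\mathcal T=\{j2^{-m}:0\le j\le2^m\}$. For an integer $1\le L\le m$, put $w_l=\min\{1,2^{-(l-L)/2}\}$.

**Algorithm 1** (Randomized bisection).

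1. Sort a simple random sample of $\lceil n^{3/4}\rceil$ units, the *pilot*. Let $y(0)$ and $y(1)$ be its upper control quantiles at levels $\alpha_--n^{-1/4}$ and $\alpha_++n^{-1/4}$. Let $y(t)$, $t\in\mathcal T$, be pilot outcomes spaced evenly in pilot rank between them, up to rounding. Put $I_i(t)=\mathbb I\{Y_i>y(t)\}$, interpolated linearly off $\mathcal T$.
2. Compare each unit with $y(1/2)$, and then with the endpoint on the side where it falls. Call the unit *interior* if $I_i(0)=0$ and $I_i(1)=1$. Otherwise $I_i$ is a known constant, and we set $\widetilde I_i=I_i$.
3. For each interior unit, independently draw $K_i\le m$ with $\mathbb P(K_i\ge l)=w_l$ for $l\le m$. Continue the bisection to a total of $K_i$ steps. Since $l$ steps determine $\Pi_lI_i$, we can form
$$\widetilde I_i=\Pi_0I_i+\sum_{l=1}^{K_i}w_l^{-1}(\Pi_lI_i-\Pi_{l-1}I_i).$$
4. Let $\widetilde H_z=n_z^{-1}\sum_{i:Z_i=z}\widetilde I_i$ and $\widetilde t(\alpha)=\min\{t\in\mathcal T:\widetilde H_0(t)\ge\alpha\}$. Return $\widetilde R_n(\alpha)=\widetilde H_1\{\widetilde t(\alpha)\}$.

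If a step is undefined, or a prescribed budget runs out, the algorithm returns the diagonal.

### 3.2 Asymptotic normality

Let

$$t(\alpha)=\frac{p\{R(\alpha)-R(\alpha_-)\}+(1-p)(\alpha-\alpha_-)}{\kappa}.$$

Define $H_0$ and $H_1$ on $[0,1]$ by $H_0\{t(\alpha)\}=\alpha$ and $H_1\{t(\alpha)\}=R(\alpha)$. For independent Brownian motions $W_{z,l}$, set $B_{z,l}=(\Pi_l-\mathrm{Id})(W_{z,l}\circ H_z)$. With $\sigma_l^2=w_{l+1}^{-1}-w_l^{-1}$, define

$$\mathbb S_L(\alpha)=\sum_{l\ge L}\sigma_l\left[\frac{B_{1,l}\{t(\alpha)\}}{\sqrt p}-r(\alpha)\frac{B_{0,l}\{t(\alpha)\}}{\sqrt{1-p}}\right].\tag{1}$$

**Theorem 1.** *Under Assumptions 1–2 with $\varepsilon=0$, the following hold for Algorithm 1.*

*(i) For fixed $L$, the number of comparisons divided by $n$ converges in probability to $b_L=2+\kappa(L+\sqrt2)$. Moreover,*
$$\sqrt n(\widetilde R_n-R_n)\rightsquigarrow\mathbb G_R+\mathbb S_L\quad\text{in }\ell^\infty(\mathcal A),$$
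*where the two processes are independent.*

*(ii) $\sup_{\mathcal A}\operatorname{Var}\mathbb S_L(\alpha)\le c\,2^{-L}$ and $\operatorname{Var}\int_{\mathcal A}\mathbb S_L\le c\,4^{-L}$.*

*(iii) If $L=L_n\to\infty$, then $\sqrt n\sup_{\mathcal A}|\widetilde R_n-\widehat R_n|\to0$ in probability.*

### 3.3 Confidence bands

The law of $\mathbb S_L$ depends only on $R$ and $p$, so it is identifiable. For $\mathbb G_R$ we use the conservative process of Li and Yu (2026),

$$\bar{\mathbb G}(\alpha)=p^{-1/2}B_1\{R(\alpha)\}-r(\alpha)(1-p)^{-1/2}B_0(\alpha),$$

where $B_0,B_1$ are Brownian bridges independent of each other and of $\mathbb S_L$. Let $s(\alpha)^2=\operatorname{Var}\bar{\mathbb G}(\alpha)$. Let $c_{1-\eta}$ be the $(1-\eta)$-quantile of $\sup_{\mathcal A}|\bar{\mathbb G}+\mathbb S_L|/s$.

To estimate these, interpolate $\widetilde R_n$ linearly over $\lceil n^{1/4}\rceil$ equal subintervals of $\mathcal A$. Substitute the interpolant, its slope and $p_n$ for $R$, $r$ and $p$, obtaining $\check s$ and $\check c_{1-\eta}$. No further comparisons are needed.

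**Corollary 1.** *Under Assumptions 1–2 with $\varepsilon=0$ and fixed $L$,*

$$\liminf_{n\to\infty}\mathbb P\bigl\{|\widetilde R_n(\alpha)-R_n(\alpha)|\le\check c_{1-\eta}\check s(\alpha)/\sqrt n\ \text{ for all }\alpha\in\mathcal A\bigr\}\ge1-\eta.$$

## 4 Optimality

Algorithm 1 compares units only with pivots. A general procedure could do much else. It might try to match treated units with nearby controls, so that their contributions cancel without either being located. The next result limits all such strategies. Let

$$C_\varepsilon=1+\varepsilon\log_2\varepsilon+(1-\varepsilon)\log_2(1-\varepsilon),\qquad C_0=1.$$

**Proposition 1.** *Let $U_1,\dots,U_k$ be independent variables on $[0,1)$ with densities at most $\Lambda$. A randomized adaptive procedure makes $N\le B$ comparisons among them, with error probability $\varepsilon\in[0,1/2)$. Let $J_i$ be the largest dyadic interval that contains $U_i$ and none of the variables compared with it. Write $|J_i|=2^{-l_i}$.*

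*(i) Given the seed, the answers, the true results of the comparisons and $J_1,\dots,J_k$, the $U_i$ are independent. Each has its original law conditioned on $J_i$.*

*(ii) The numbers of digits $l_i$ satisfy*
$$\mathbb E\sum_{i=1}^kl_i\le C_\varepsilon\,\mathbb EN+k(13+5\log_2\Lambda)+\mathbb I(\varepsilon>0)\,k\log_2(1+2B/k).$$

Part (i) says that the procedure learns nothing beyond the first $l_i$ digits of each $U_i$. The coefficient of $\mathbb EN$ in part (ii) determines the exponents below.

**Theorem 2.** *Let $\varepsilon=0$ and let $F$ be as in Assumption 1. There is a constant $c\ge1$, depending only on $(F,p,\mathcal A)$, such that for all $b\ge5$,*

$$c^{-1}2^{-b/\kappa}\le\Delta_{\rm curve}(b)\le c\,2^{-b/\kappa},\qquad c^{-1}4^{-b/\kappa}\le\Delta_{\rm area}(b)\le c\,4^{-b/\kappa}.$$

*Algorithm 1, with the largest $L$ such that $b_L<b$, attains both upper bounds.*

Thus no procedure can improve on Algorithm 1 by more than a constant number of comparisons per unit, whatever the desired accuracy. The lower bounds hold for every joint law of the potential outcomes allowed by Assumption 1, even when the procedure knows that law. We do not determine the best constants.

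**Corollary 2.** *In the setting of Theorem 2, allow $b_nn$ comparisons. For either loss, some procedure attains the asymptotic risk of $\widehat R_n$ along all population sequences satisfying Assumptions 1–2 with limit $F$ if and only if $b_n\to\infty$.*

## 5 Noisy comparisons

When answers can be wrong, a unit far outside the range of interest may be mistaken for one inside it. Such units need not be located, but their exclusion must be confirmed. The relevant quantity is

$$D_\varepsilon=(1-2\varepsilon)\log_2\frac{1-\varepsilon}{\varepsilon}.$$

**Theorem 3.** *Let $\varepsilon\in(0,1/2)$ be known and let $F$ be as in Assumption 1. Then*

$$\lim_{b\to\infty}\frac{-\log_2\Delta_{\rm curve}(b)}{b}=\left(\frac{\kappa}{C_\varepsilon}+\frac{1-\kappa}{D_\varepsilon}\right)^{-1}.$$

For sorting, Gu and Xu (2023) found the constant $1/C_\varepsilon+1/D_\varepsilon$: each unit pays for both search and confirmation. Here interior units pay only for search and the others only for confirmation. Confirmation is free for an interior unit because the later questions of an efficient search already check the earlier ones to the accuracy that integrated squared error requires. We do not determine the exponent for the area under noise.

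## 6 Numerical illustration

Suppose that treatment has no effect and $\mathcal A=[0.05,0.95]$, so that $\kappa=0.9$. Each $B_{z,l}$ then consists of independent Brownian bridges on the dyadic intervals of length $2^{-l}$. Summing their variances in (1) shows that Algorithm 1 raises the risk of $\widehat R_n$ by the proportions $1.162\cdot2^{-L}$ for the curve and $0.481\cdot4^{-L}$ for the area, for every $p$.

**Table 1.** Limiting cost and relative excess risk of Algorithm 1.

| $L$ | Comparisons per unit | Curve | Area |
|---|---|---|---|
| 1 | 4.17 | 58.1% | 12.0% |
| 3 | 5.97 | 14.5% | 0.75% |
| 5 | 7.77 | 3.6% | 0.05% |
| 7 | 9.57 | 0.9% | 0.003% |

These are limiting values computed from the formulas, and they omit the $o(n)$ cost of the pilot. A full ranking needs about 11 comparisons per unit at $n=6000$ and 18.5 at $n=10^6$. By Theorems 2 and 3, halving the optimal excess risk for the curve asymptotically costs $0.9$ comparisons per unit when $\varepsilon=0$ and $1.73$ when $\varepsilon=0.1$.

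## Supplementary Material

### S1 The pilot and the linear expansion

Let $X_{z,n}=\sqrt n(\widehat G_{z,n}-G_{z,n})$. These processes converge jointly to Gaussian processes with continuous paths. The finite-dimensional limits follow from Assumption 1 and the finite-population central limit theorem (Li and Ding 2017). Each process is a time change, by $G_{z,n}$, of the partial sums of a randomly permuted binary sequence, so tightness follows from Billingsley (1968, Theorem 24.1). Hence

$$\mathbb G_n:=X_{1,n}\circ q-r\,X_{0,n}\circ q\rightsquigarrow\mathbb G_R.$$

Let $\mathcal F_n$ be generated by the assignment and the pilot.

**Lemma S1.** *We have $\max_{t\in\mathcal T}|y(t)-q\{H_0(t)\}|\to0$ in probability. With probability tending to one, the following event $\Omega_n\in\mathcal F_n$ occurs: at most $2n2^{-m}$ units lie between any two consecutive pivots, $\widehat G_{0,n}\{y(0)\}<\alpha_--n^{-1/4}/2$, and $\widehat G_{0,n}\{y(1)\}>\alpha_++n^{-1/4}/2$.*

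*Proof.* By Hoeffding's (1963) inequality for sampling without replacement and a union bound, the pilot survival functions are uniformly within $O_P(n^{-3/8}\sqrt{\log n})$ of $\widehat G_{z,n}$. This gives the two endpoint inequalities. Even spacing makes $pG_1+(1-p)G_0$, evaluated at $y(t)$, asymptotically linear in $t$, which gives the first claim.

Let $\mu=\lceil n^{3/4}\rceil2^{-m}\asymp n^{1/12}$. Consecutive pivots are at most $\mu+1$ apart in pilot rank. By the Chernoff bound and a union bound, with probability tending to one every block of $\lfloor2n2^{-m}\rfloor$ consecutively ranked units contains more than $3\mu/2$ pilot units. ∎

**Lemma S2.** *Suppose that $\widetilde H_z(t)=\widehat G_{z,n}\{y(t)\}+n^{-1/2}\mathcal E_{z,n}(t)$ on $\mathcal T$. Suppose that the processes $\mathcal E_{z,n}$ are uniformly bounded in probability and asymptotically equicontinuous on $[0,1]$. Then step 4 of Algorithm 1 gives, uniformly on $\mathcal A$,*

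$$\sqrt n(\widetilde R_n-R_n)(\alpha)=\mathbb G_n(\alpha)+\mathcal E_{1,n}\{t(\alpha)\}-r(\alpha)\mathcal E_{0,n}\{t(\alpha)\}+o_P(1).$$

*Also $\sqrt n(\widehat R_n-R_n)=\mathbb G_n+o_P(1)$ uniformly.*

*Proof.* All remainders are uniform in $\alpha$. By Lemma S1 and equicontinuity, $\widetilde H_0$ starts below $\alpha_-$, ends above $\alpha_+$, and has steps of size $o_P(n^{-1/2})$ along $\mathcal T$. Thus $\widetilde H_0(\widetilde t)=\alpha+o_P(n^{-1/2})$. With $\widetilde q=y(\widetilde t)$, this reads

$$\sqrt n\{G_{0,n}(\widetilde q)-G_{0,n}(q_n)\}=-X_{0,n}(\widetilde q)-\mathcal E_{0,n}(\widetilde t)+o_P(1).$$

The right side is $O_P(1)$. Monotonicity and Assumption 2 therefore give $\widetilde q-q_n=O_P(n^{-1/2})$. Hence $\widetilde q\to q(\alpha)$ and $\widetilde t\to t(\alpha)$.

Applying Assumption 2 to both arms shows that $\sqrt n\{G_{1,n}(\widetilde q)-R_n\}$ equals $r(\alpha)$ times the left side, plus $o_P(1)$. Add $X_{1,n}(\widetilde q)+\mathcal E_{1,n}(\widetilde t)$ and use equicontinuity. The same argument with $\widehat G_{0,n}^{-1}$ in place of $\widetilde q$ gives the last claim. ∎

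### S2 Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* The pilot costs $o(n)$ comparisons. An interior unit costs $1+K_i$, and any other unit costs two. The interior fraction tends to $\kappa$ and $\mathbb EK_i\to L+1+\sqrt2$. Since $\operatorname{Var}K_i$ is bounded, the claim about cost follows.

Condition on $\mathcal F_n$ and work on $\Omega_n$. Put

$$\xi_{i,l}=\frac{\mathbb I(K_i\ge l)}{w_l}-\frac{\mathbb I(K_i\ge l+1)}{w_{l+1}}.$$

These are martingale differences in $l$, with variances $\sigma_l^2$. They vanish for $l<L$ and are bounded by $2^{(l+1)/2}$. Summation by parts gives $\widetilde I_i-I_i=\sum_{l<m}\xi_{i,l}(\Pi_l-\mathrm{Id})I_i$. Thus

$$\mathcal E_{z,n}=\sum_{l=L}^{m-1}(\Pi_l-\mathrm{Id})M_{z,l},\qquad M_{z,l}=\frac{\sqrt n}{n_z}\sum_{i\text{ interior},\,Z_i=z}\xi_{i,l}I_i .$$

Each $M_{z,l}$ is an interpolated partial-sum process. By Lemma S1, its number of summands up to $t$ is $n_z\{H_z(t)-H_z(0)+o_P(1)\}$. Donsker's theorem shows that any fixed number of terms converges jointly, given $\mathcal F_n$, to the terms $\sigma_l(n_z/n)^{-1/2}B_{z,l}$, with $n_z/n$ replaced by its limit.

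To control the remaining terms, Doob's and Rosenthal's inequalities give

$$\mathbb E\max_{j\le\nu}\Bigl|\sum_{i\le j}\xi_{i,l}\Bigr|^8\le c\,(\nu^42^{2l}+\nu2^{7l/2}).\tag{S1}$$

Each dyadic interval of length $2^{-l}$ corresponds to at most $\nu=2n2^{-l}$ units. On it, $|(\Pi_l-\mathrm{Id})M_{z,l}|$ is at most twice the largest increment of $M_{z,l}$ from the left endpoint. Summing over the $2^l$ intervals and using $2^l\le2n^{2/3}$ gives

$$\mathbb E\bigl\{\sup|(\Pi_l-\mathrm{Id})M_{z,l}|^8\mid\mathcal F_n\bigr\}\le c\,(2^{-l}+n^{-3}2^{7l/2})\le c\,2^{-l}.\tag{S2}$$

The constant does not depend on $L$.

Since $pH_1+(1-p)H_0$ is linear with slope $\kappa$, both $H_z$ are Lipschitz with constant $1/\min(p,1-p)$. The Brownian maximal inequality therefore gives the same bound (S2) for $\sigma_lB_{z,l}$. The eighth roots of these bounds are summable. Hence (1) converges uniformly and the whole sum $\mathcal E_{z,n}$ converges weakly. Its conditional limit is nonrandom, while $\mathbb G_n$ is $\mathcal F_n$-measurable, so the limits are independent. Lemma S2 proves (i). If $L\to\infty$, then (S2) gives $\sup|\mathcal E_{z,n}|=o_P(1)$, which proves (iii).

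For (ii), write $B_{z,l}(t)=\int e_l(u,t)\,dW_{z,l}\{H_z(u)\}$, where $e_l(u,\cdot)=(\Pi_l-\mathrm{Id})\mathbb I(u\le\cdot)$. This kernel is bounded by one. It vanishes unless $u$ and $t$ lie in the same dyadic interval of length $2^{-l}$. So $\operatorname{Var}B_{z,l}(t)\le c2^{-l}$.

Because $t'(\alpha)\ge1-p$, integrating $e_l\{u,t(\alpha)\}$ against a bounded function of $\alpha$ gives at most $c2^{-l}$ in absolute value. The integrated term therefore has variance at most $c4^{-l}$. Finally, $\sum_l\sigma_l^22^{-l}=\sqrt2\,2^{-L}$ and $\sum_l\sigma_l^24^{-l}\le4^{-L}$. ∎

*Proof of Corollary 1.* Summing Assumption 2 over steps of length $n^{-1/2}$ shows that difference quotients of $R_n$ at scale $n^{-1/4}$ converge uniformly to $r$. Since $\widetilde R_n-R_n=O_P(n^{-1/2})$, the interpolant and its slope converge uniformly to $R$ and $r$.

Construct the true and estimated Gaussian processes from the same Brownian motions. Each term converges uniformly. The tails of (1) are uniformly small, because the Lipschitz bound on $H_z$ holds for every increasing curve. The estimated supremum therefore converges in law to $\sup|\bar{\mathbb G}+\mathbb S_L|/s$, whose distribution is continuous.

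The covariance of $\bar{\mathbb G}$ exceeds that of $\mathbb G_R$ by the covariance kernel of $\mathbb I\{Y(1)>q(\alpha)\}-r(\alpha)\mathbb I\{Y(0)>q(\alpha)\}$. Anderson's (1955) inequality and Theorem 1(i) complete the proof. ∎

### S3 Proof of Proposition 1

Fix the seed. Let $T$ be the transcript of questions and answers, and let $T^*$ consist of $T$ and the true results. Each value $\tau$ of $T^*$ defines a partial order $\prec$ and its order polytope

$$\mathcal O_\tau=\{u\in[0,1]^k:u_j\le u_i\text{ whenever }j\prec i\}.$$

The probability of $\tau$ given $U=u$ is a constant times $\mathbb I(u\in\mathcal O_\tau)$, up to null sets.

*Part (i).* If $i$ and $j$ were compared, neither of $J_i,J_j$ contains the other. Being dyadic, they are disjoint. Every point of the box $\prod_iJ_i$ therefore gives the same true results.

If $J_i\ne[0,1)$, its parent interval contains some compared $U_j$. The interval $J_j$ is disjoint from $J_i$, so it lies in the other half of that parent. Thus every point of the box also gives the same intervals. The likelihood of $(T^*,J_1,\dots,J_k)$ is consequently a constant times the indicator of the box. This proves (i).

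*Part (ii).* Use natural logarithms. Let $h_\tau$ be the differential entropy of $U$ given $T^*=\tau$, and put $\rho_\tau=\log\operatorname{vol}(\mathcal O_\tau)-h_\tau$. If $U$ were uniform on the cube, its conditional law would be uniform on $\mathcal O_\tau$. The chain rule for relative entropy and the density bound therefore give

$$\mathbb E\rho_{T^*}\le k\log\Lambda,\qquad-\mathbb Eh_{T^*}\le I(U;T^*)+k\log\Lambda,\tag{S3}$$

where $I(\cdot\,;\cdot)$ is mutual information.

Let $g_i^-$ be the distance from $U_i$ to the nearest compared variable below it, or to $0$ if there is none. Define $g_i^+$ similarly from above. Stanley (1986, Theorem 3.2) shows that $u\mapsto g^-$ is a piecewise linear bijection from $\mathcal O_\tau$ onto the chain polytope

$$\mathcal C_\tau=\Bigl\{g\ge0:\sum_{i\in A}g_i\le1\text{ for every chain }A\Bigr\}.$$

The map is triangular with unit diagonal on each piece, so it preserves volume. Reversing the order gives the same statement for $g^+$, with the same polytope. Both gap vectors therefore have conditional entropy $h_\tau$.

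Let $a$ maximize $\prod_ia_i$ over $\mathcal C_\tau$. First-order optimality gives $\sum_ig_i/a_i\le k$ on $\mathcal C_\tau$. The box $\prod_i[0,a_i]$ lies in $\mathcal C_\tau$, so $\sum_i\log a_i\le\log\operatorname{vol}(\mathcal O_\tau)$.

For $g=g^\pm$, apply Gibbs' inequality against independent gamma variables with shape $\gamma$ and scales $a_i$. With $\mathbb E_\tau$ denoting expectation given $T^*=\tau$,

$$h_\tau\le\sum_i\log a_i+(1-\gamma)\sum_i\mathbb E_\tau\log(g_i/a_i)+k+k\log\Gamma(\gamma).$$

Taking $\gamma=1$ gives $\sum_i\log(1/a_i)\le k-h_\tau$. Taking $\gamma=1/2$ and using $\log^+(1/x)\le\log(1/x)+x/e$ gives

$$\sum_i\mathbb E_\tau\log^+(a_i/g_i)\le2\rho_\tau+k(2+\log\pi+1/e)\le2\rho_\tau+3.6k.$$

By maximality of $J_i$, we have $\min(g_i^-,g_i^+)\le2^{1-l_i}$. Hence

$$l_i\log2\le\log2+\log(1/a_i)+\log^+(a_i/g_i^-)+\log^+(a_i/g_i^+).$$

Sum over $i$, take expectations and use (S3). Measuring information in bits, we obtain

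$$\mathbb E\sum_il_i\le I(U;T^*)+k(13+5\log_2\Lambda).$$

Each answer carries at most $C_\varepsilon$ bits given the past, so $I(U;T)\le C_\varepsilon\mathbb EN$. If $\varepsilon=0$, then $T$ determines $T^*$ and the proof is complete.

Otherwise, the true results form an acyclic orientation of the graph of compared pairs. Such an orientation is determined by its out-degrees, since two distinct orientations with equal out-degrees differ on a directed cycle. If $d_i$ are the degrees, there are thus at most $\prod_i(1+d_i)\le(1+2B/k)^k$ possibilities. This bound is classical; see Manber and Tompa (1984). Its logarithm bounds the entropy of $T^*$ given $T$. ∎

### S4 Lower bounds

We first bound the error of approximating a linear statistic. We then convert that error into risk for $R_n$. Define

$$\psi_1(y)(\alpha)=\mathbb I\{y>q(\alpha)\}-R(\alpha),\qquad\psi_0(y)(\alpha)=r(\alpha)[\mathbb I\{y>q(\alpha)\}-\alpha],$$

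$$A_n=\frac{\sqrt n}{n_1}\sum_{i:Z_i=1}\psi_1(Y_i)-\frac{\sqrt n}{n_0}\sum_{i:Z_i=0}\psi_0(Y_i).$$

Write $q(\mathcal A)=[y_-,y_+]$. For small $\delta\ge0$, let $\kappa_\delta$ be the mass of $[y_-+\delta,y_+-\delta]$ under the pooled limiting distribution.

**Lemma S3.** *Suppose that, given the assignment, the observed outcomes are independent. Suppose that their law in arm $z$ has density $1+o(1)$, uniformly, relative to the law with survival function $G_z$. Let $X_n$ be any output of a procedure with budget $b$, and put $v_n=\mathbb E\|X_n-A_n\|^2$. Then $\liminf v_n\ge v_*$, where:*

*(i) if $\varepsilon=0$, then $v_*=c2^{-b/\kappa}$ for the curve and $v_*=c4^{-b/\kappa}$ for the area;*

*(ii) if $\varepsilon>0$, then for the curve and each small $\delta>0$,*
$$v_*=c_\delta(1+b)^{-1/c_\delta}2^{-b/\beta_\delta},\qquad\beta_\delta=\kappa_\delta/C_\varepsilon+(1-\kappa)/D_\varepsilon,$$
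*where $c_\delta>0$ does not depend on $b$.*

*Proof.* Condition on the assignment and the seed. In $A_n(\alpha)$, the coefficient of $\mathbb I\{Y_i>q(\alpha)\}$ has constant sign in $\alpha$ and absolute value at least $c/\sqrt n$. The map $q$ is bi-Lipschitz on $\mathcal A$.

*Units inside the range.* Let $\mathcal N$ be the set of units with outcomes in $[y_-+\delta,y_+-\delta]$. Let $N_{\rm in}$ count the comparisons between two members of $\mathcal N$. Condition on $\mathcal N$ and all other outcomes. Every other comparison can then be simulated with auxiliary randomness. After rescaling to $[0,1)$, the outcomes in $\mathcal N$ are independent, with densities bounded above and below. Proposition 1(ii) gives

$$\mathbb E\sum_{i\in\mathcal N}l_i\le C_\varepsilon\mathbb EN_{\rm in}+cn+\mathbb I(\varepsilon>0)\,n\log_2(1+2b).$$

Under the conditioning in Proposition 1(i), $X_n$ is fixed and the terms of $A_n$ are independent. For the curve, unit $i$ contributes conditional variance at least $c2^{-l_i}/n$, since its indicator has variance bounded below for all thresholds in the middle third of $J_i$. For the area it contributes at least $c4^{-l_i}/n$, since its integrated term is a monotone function of $Y_i$ with slope at least $c/\sqrt n$ in absolute value.

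Let $j=1$ for the curve and $j=2$ for the area. Jensen's inequality gives

$$v_n\ge\frac cn\,\mathbb E\sum_{i\in\mathcal N}2^{-jl_i}\ge c\,\frac{\mathbb E|\mathcal N|}{n}\,2^{-j\,\mathbb E\sum_{i\in\mathcal N}l_i/\mathbb E|\mathcal N|}.\tag{S4}$$

Since $\mathbb E|\mathcal N|/n\to\kappa_\delta$, taking $\delta=0$ proves (i).

*Units outside the range.* Now let $\varepsilon>0$ and $\delta>0$. As in Gu and Xu (2023), we charge a second, disjoint set of comparisons for confirmation.

Given $T$, the joint density of the outcomes is a product of one-unit factors and factors for compared pairs. Order the units at random, and let $\mathcal S$ contain those that precede all units compared with them. No two members of $\mathcal S$ were compared, and unit $i$ belongs to $\mathcal S$ with probability $1/(1+d_i)$. Given $T$, $\mathcal S$ and the outcomes outside $\mathcal S$, the outcomes in $\mathcal S$ are independent. Therefore

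$$v_n\ge\frac cn\sum_i\mathbb E\left[\frac1{1+d_i}\int_{\mathcal A}\operatorname{Var}\bigl(\mathbb I\{Y_i>q(\alpha)\}\mid T,Y_{-i}\bigr)\,d\alpha\right].$$

Call $i$ *exterior* if $Y_i\notin[y_-,y_+]$. Associate with it the strip $Q=(y_+-\delta,y_+-\delta/2)$ if $Y_i>y_+$, and $Q=(y_-+\delta/2,y_-+\delta)$ otherwise. Let $\pi_i$ be the probability of that strip under the law of $Y_i$ given $(T,Y_{-i})$.

For a threshold between a strip and its endpoint, the conditional variance is at least the product of two conditional probabilities: that of the strip and that of lying beyond the endpoint. By the tower property,

$$v_n\ge\frac{c_\delta}n\,\mathbb E\sum_{i\text{ exterior}}\frac{\pi_i}{1+d_i}.\tag{S5}$$

Let $\lambda_i(y)>0$ be the likelihood of $T$ when $Y_i$ is replaced by $y$. Let $\bar\lambda_i$ be its average over the law of $Y_i$. Bayes' formula and Jensen's inequality give

$$\log_2\frac1{\pi_i}\le\frac1{c_\delta}+\log_2\frac{\bar\lambda_i}{\lambda_i(Y_i)}+\operatorname*{avg}_{y\in Q}\log_2\frac{\lambda_i(Y_i)}{\lambda_i(y)},$$

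where the average uses the law of $Y_i$ conditioned on $Q$.

Given all outcomes, the second term has nonpositive mean, being minus a relative entropy. The last logarithm has mean $D_\varepsilon$ times the expected number of comparisons of $i$ with units lying between $y$ and $Y_i$. Such a comparison is not counted in $N_{\rm in}$. It is also charged to only one of its two units, the more extreme one. Hence

$$\mathbb E\sum_{i\text{ exterior}}\log_2\frac{1+d_i}{\pi_i}\le n/c_\delta+n\log_2(1+2b)+D_\varepsilon(bn-\mathbb EN_{\rm in}).$$

The expected fraction of exterior units tends to $1-\kappa$. Apply Jensen's inequality to (S5) and combine it with (S4). With $x=\mathbb EN_{\rm in}/n\in[0,b]$,

$$v_n\ge c_\delta(1+b)^{-1/c_\delta}\max\bigl\{2^{-C_\varepsilon x/\kappa_\delta},\,2^{-D_\varepsilon(b-x)/(1-\kappa)}\bigr\}\{1+o(1)\}.$$

The maximum is at least $2^{-b/\beta_\delta}$ for every $x$. ∎

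**Lemma S4.** *Let $v_*$ be as in Lemma S3. For every procedure with budget $b$, there are a constant $M'$ and a population sequence satisfying Assumptions 1–2 with limit $F$ such that*

$$\liminf_{n\to\infty}\mathbb E\min\{n\|\widetilde R_n-R_n\|^2,M'\}\ge\mathbb E\|\mathbb G_R\|^2+v_*/8.$$

*Proof.* We use the integration by parts that underlies the van Trees inequality (Gill and Levit 1995). Both losses are squared Hilbert norms, after identifying $g$ with $\int_{\mathcal A}g$ in the case of the area.

*A prior on populations.* Let $\varphi_k(v)=\sqrt2\cos(\pi kv)$. Draw $\theta_{z,k}$, for $z=0,1$ and $1\le k\le k_0$, independently from the density $a^{-1}\cos^2\{\pi\theta/(2a)\}$ on $[-a,a]$. This density has Fisher information $\pi^2/a^2$. For large $n$, define the survival functions

$$G_z^\theta(y)=G_z(y)+n^{-1/2}\sum_{k\le k_0}\theta_{z,k}\int_0^{G_z(y)}\varphi_k .$$

Draw $\{V_i(0),V_i(1)\}$ independently from the law of $[G_0\{Y(0)\},G_1\{Y(1)\}]$ under $F$. Set $Y_i(z)=(G_z^\theta)^{-1}\{V_i(z)\}$. Lemma S3 applies given $\theta$, uniformly in $\theta$.

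The processes $\sqrt n(G_{z,n}-G_z)$ are empirical processes plus bounded continuous drifts. Assumptions 1–2 therefore hold in probability. The expansion used in Lemma S2 gives

$$\sqrt n(R_n-R)=P_n+o_P(1),\qquad P_n=n^{-1/2}\sum_i[\psi_1\{Y_i(1)\}-\psi_0\{Y_i(0)\}].$$

*Near orthogonality.* Direct calculation shows that $A_n-P_n$ is $\sqrt n$ times the treated-minus-control difference in means of $(1-p_n)\psi_1\{Y_i(1)\}+p_n\psi_0\{Y_i(0)\}$. Given $\theta$, this summand differs by a variable of vanishing variance from

$$\zeta_i(\alpha)=(1-p)[\mathbb I\{V_i(1)<R(\alpha)\}-R(\alpha)]+p\,r(\alpha)[\mathbb I\{V_i(0)<\alpha\}-\alpha].$$

Common means cancel in a difference of means, so we may replace the summand by $\zeta_i$ with error $o(1)$ in $L^2$. In particular, $\mathbb E\|A_n-P_n\|^2\to\mathbb E\|\mathbb G_R\|^2$.

Now condition on $\theta$, the assignment, the observed outcomes, the seed and the answers. This replaces $\zeta_i$ by $\mathbb E\{\zeta_i\mid V_i(Z_i)\}$. Expand these centered functions in the cosine basis. Given $\gamma>0$, we can choose $k_0$ so that the conditional expectation of $A_n-P_n$ is within $\gamma+o(1)$ in $L^2$ of

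$$\sum_{z}\sum_{k\le k_0}\mu_{z,k}\,n^{-1/2}\sum_{i:Z_i=z}\varphi_k\{V_i(z)\}.$$

The coefficients $\mu_{z,k}$ lie in the Hilbert space and do not depend on $a$.

The observed-data score $S_{z,k}$ for $\theta_{z,k}$ is $n^{-1/2}$ times a sum of independent centered terms. Each term differs from $\varphi_k\{V_i(z)\}$ by $O(n^{-1/2})$. We may therefore replace the normalized sums in the display by $S_{z,k}$, with error $o(1)$ in $L^2$.

Let $X_n$ be the projection of $\sqrt n(\widetilde R_n-R)$ onto the ball of radius $M$. The bounded statistic $X_n-A_n$ does not involve $\theta$. Integration by parts in $\theta_{z,k}$ and the Cauchy–Schwarz inequality give

$$\bigl|\mathbb E\{\langle X_n-A_n,\mu_{z,k}\rangle S_{z,k}\}\bigr|\le\|\mu_{z,k}\|\sqrt{v_n}\,\pi/a.$$

For $a$ large, not depending on $M$, and all large $n$, it follows that $|\mathbb E\langle X_n-A_n,A_n-P_n\rangle|\le2\gamma\sqrt{v_n}$. Consequently,

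$$\mathbb E\|X_n-P_n\|^2\ge\mathbb E\|\mathbb G_R\|^2+v_n/2-8\gamma^2-o(1).$$

With $\gamma^2=v_*/32$, the lower limit is at least $\mathbb E\|\mathbb G_R\|^2+v_*/4$.

*Selecting a population.* The fourth moments of $\|P_n\|$ are bounded. For large $M$, replacing $P_n$ by its projection $P_n^M$ onto the same ball therefore lowers this bound by at most $v_*/8$. Projection is a contraction, so

$$\|X_n-P_n^M\|\le\min\{\sqrt n\|\widetilde R_n-R_n\|+o_P(1),\,2M\}.$$

This proves the claimed inequality on average over the prior, with $M'=4M^2$.

Choose sets of populations, with prior probability tending to one, on which the discrepancies in Assumptions 1–2 tend to zero uniformly. The truncated loss is bounded. Each set therefore contains a population whose risk is at least the prior average minus $o(1)$. ∎

*Proof of Theorem 2 and Corollary 2.* Lemmas S3(i) and S4 give the lower bounds. For $b\ge5$ we have $b_1<b$, and the largest admissible $L$ is at least $(b-2)/\kappa-1-\sqrt2$. The budget runs out with vanishing probability, so Theorem 1 gives the upper bounds.

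If $b_n\to\infty$, take $L_n=\min(m,\lfloor b_n\rfloor-5)$. The cost is at most $(L_n+5)n$ with probability tending to one, and Theorem 1(iii) applies. Otherwise $b_n$ is bounded along a subsequence, and Lemma S4 applies along it. ∎

### S5 Proof of Theorem 3

Put $\beta=\kappa/C_\varepsilon+(1-\kappa)/D_\varepsilon$. Lemmas S3(ii) and S4, with $b\to\infty$ and then $\delta\to0$, show that the exponent is at most $1/\beta$.

To attain it, we need a search whose large errors are rare. Consider an unknown $u\in(0,1]\cup\{\pm\infty\}$ and noisy questions "is $u\le t$?". Equal infinities have distance zero.

**Lemma S5.** *Fix $\delta>0$. For all large $j$ there is a randomized search with output $\widehat u$ such that, for every $u$:*

*(i) $\mathbb P(|\widehat u-u|\ge x)\le2^{-j}/x$ for $0<x\le1$;*

*(ii) the number of questions has second moment $O(j^2)$, and its mean is at most $(1+\delta)j/C_\varepsilon$ for finite $u$ and $(1+\delta)j/D_\varepsilon$ for infinite $u$;*

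*(iii) the law of $\widehat u$ on $\mathbb R$ has a density bounded by a constant depending on $j$ but not on $u$.*

*Proof.* Write $C=C_\varepsilon$. We repeat independent rounds until one is accepted, in the manner of Yamamoto and Itoh (1979).

*A checked search.* Horstein's (1963) scheme searches for $v\in(0,1)$ by querying successive posterior medians $x_0,x_1,\dots$ under a uniform prior. Code its answers as $a_1,a_2,\ldots\in\{\pm1\}$. Shayevitz and Feder (2011) proved the following for uniform $v$ and every $C'<C$. There are intervals determined by the first $h$ answers that contain $v$ and have length at most $2^{-hC'}$, with probability tending to one as $h\to\infty$.

Fix $\eta\in(0,C)$. Run the scheme for $k$ steps and accept if, for every $0\le h<k$,

$$|a_{h+1}+\dots+a_k|\le\eta k,\qquad|x_h-x_k|\le2^{-hC+\eta k}.\tag{S6}$$

For uniform $v$ the answers are independent fair signs. The first condition therefore holds with probability tending to one.

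For the second, use the intervals above with $C'=C-\eta/2$ at the boundedly many positive multiples of $\lfloor\eta k/2\rfloor$ up to $k$. By Doob's inequality, with probability tending to one each interval keeps posterior mass above $1/2$ at all later times. It then contains all later medians, which implies the second condition. For $h<\lfloor\eta k/2\rfloor$ that condition is trivial.

Now fix any $v\in[-\infty,\infty]$. Suppose that the run is accepted and $|x_k-v|>2^{-hC+\eta k}$. Then $x_h,\dots,x_{k-1}$ all lie on one side of $v$. By (S6), at least $(k-h-\eta k)/2$ of the last $k-h$ answers are wrong. The Chernoff bound gives this event probability at most

$$\{2\sqrt{\varepsilon(1-\varepsilon)}\}^{k-h}\{(1-\varepsilon)/\varepsilon\}^{\eta k/2}\le2^{-(k-h)C+c\eta k}.$$

The inequality holds because, with $\omega=1-2\varepsilon$,

$$-\log\{2\sqrt{\varepsilon(1-\varepsilon)}\}=\sum_{i\ge1}\frac{\omega^{2i}}{2i}\ge\sum_{i\ge1}\frac{\omega^{2i}}{2i(2i-1)}=C\log2.$$

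For $0<x\le1$, choose the smallest $h\le k$ with $2^{-hC+\eta k}<x$. This yields

$$\mathbb P(\text{accept},\ |x_k-v|\ge x)\le2^{1-kC+c\eta k}/x.\tag{S7}$$

If there is no such $h$, the bound is trivial.

*A round.* Ask "is $u\le0$?" and "is $u\le1$?" $\lceil\sqrt k\rceil$ times each, and take majorities.

If they indicate an infinite value, repeat the corresponding question $\lceil kC/D_\varepsilon\rceil$ more times. Accept that value if the fraction of agreeing answers is at least $1-\varepsilon-k^{-1/4}$. By the Chernoff bound, false acceptance has probability at most $2^{-kC+o(k)}$.

Otherwise, draw $S$ uniformly on $(0,1)$ and run the checked search for $v=(u+S)/2$. If it is accepted, output $2x_k-S$. For finite $u$, this $v$ has density at most two on $(0,1)$.

A round is thus accepted with probability tending to one, uniformly in $u$. Its mean cost is $k+o(k)$ for finite $u$ and $kC/D_\varepsilon+o(k)$ for infinite $u$, and its cost never exceeds $O(k)$. Taking $k=\lceil(1+\delta/2)j/C\rceil$ and $\eta$ small proves (i) and (ii), by (S7). Part (iii) holds because $x_k$ takes at most $2^k$ values and $S$ is uniform. ∎

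*The estimator.* Sort the pilot using majorities of $O(\log n)$ repetitions. This costs $o(n)$ and is correct with probability tending to one, so we may analyze the correctly sorted pilot. Condition on $\mathcal F_n$ and work on $\Omega_n$.

For an interior unit, put $u_i=\min\{t\in\mathcal T:I_i(t)=1\}$. Put $u_i=-\infty$ if $I_i(0)=1$, and $u_i=+\infty$ if $I_i(1)=0$. One comparison answers "is $u_i\le t$?": clip $t$ to $[0,1]$, round it down to $\mathcal T$, and use that pivot. Answers for pilot units can be simulated.

For $0\le l<m$, let $\widehat u_{i,l}$ be independent outputs of Lemma S5 with $j=L+l$. Let $\widehat u_{i,m}$ come from bisection with majorities of $O(\log n)$ repetitions. With probability tending to one this equals $u_i$ for all $i$, and we analyze it as such.

Redefine $w_0=1$ and $w_l=L^{-1}2^{-l/2}$ for $l\ge1$. Draw $K_i$ for every unit and carry out only the searches with $l\le K_i$. With $h_{i,l}(t)=\mathbb I(\widehat u_{i,l}\le t)$, use

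$$\widetilde I_i=h_{i,0}+\sum_{l=1}^{K_i}w_l^{-1}(h_{i,l}-h_{i,l-1})$$

in step 4 of Algorithm 1.

*Cost.* Level zero has mean cost at most $\{(1+\delta)\beta L+o(1)\}n$. The intermediate levels add $\sum_{l\ge1}w_l\,O(L+l)=O(1)$ per unit, uniformly in $L$. The last level adds $O(w_m\log^2n)=o(1)$. For fixed $L$, the costs are independent across units and have bounded second moments. For large $b$, the choice $L=\lfloor b/\{(1+2\delta)\beta\}\rfloor$ therefore respects the budget with probability tending to one.

*Risk.* Summation by parts now gives

$$\mathcal E_{z,n}(t)=\frac{\sqrt n}{n_z}\sum_{l<m}\sum_{i:Z_i=z}\xi_{i,l}\{h_{i,l}(t)-\mathbb I(u_i\le t)\}.$$

The $\xi_{i,l}$ are centered, uncorrelated and independent of the searches. Their variances are at most $L2^{(l+1)/2}$.

By Lemma S5(i), $h_{i,l}(t)$ is wrong with probability at most $\min(1,2^{-L-l}/|u_i-t|)$ for an interior unit, and at most $2^{-L-l}$ otherwise. On $\Omega_n$, each point of $\mathcal T$ carries at most $2n2^{-m}$ units. Summing over dyadic distances from $t$ bounds the expected number of wrong indicators by

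$$cn\{(L+l)2^{-L-l}+2^{-m}\}.\tag{S8}$$

Thus $\mathcal E_{z,n}(t)$ is conditionally centered, with conditional variance at most $cL^22^{-L}+o(1)$ uniformly in $t$.

It remains to check the conditions of Lemma S2, with $L$ fixed. For fixed $l$, the level-$l$ term is a difference of two partial-sum processes, time-changed by the empirical distribution functions of $\widehat u_{i,l}$ and $u_i$. These time changes are asymptotically equicontinuous on $[0,1]$, by Lemma S5(iii) and Lemma S1. Donsker's theorem gives the required tightness and equicontinuity for that term.

For large $l$, bound the term by its values at the multiples of $2^{-l}$ and by the oscillations of the two partial-sum processes between them. Given the searches, each of these $O(2^l)$ quantities is controlled by a maximal partial sum of $\nu$ independent variables $\pm\xi_{i,l}$. Here $\nu$ is a sum of independent indicators. By (S8) and Lemma S1, its mean is at most $\mu=c_L(l+1)n2^{-l}$, where $c_L$ depends on $L$. Hence $\mathbb E\nu^4\le c\mu^4$.

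Inequality (S1) holds with a constant depending on $L$. The supremum of the level-$l$ term therefore has eighth moment at most $c_L(l+1)^42^{-l}$. The eighth roots are summable, so Lemma S2 applies.

Finally, $\mathbb G_n$ is $\mathcal F_n$-measurable and the added error is conditionally centered. Conditional Jensen's inequality for the concave function $\min(\cdot,M)$ gives

$$\limsup_n\mathbb E\min\{n\|\widetilde R_n-R_n\|_{\rm curve}^2,M\}\le\mathbb E\|\mathbb G_R\|_{\rm curve}^2+cL^22^{-L}.$$

Letting $b\to\infty$ and then $\delta\to0$ shows that the exponent is at least $1/\beta$. ∎
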